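\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{assumptions}[lemma]{Assumptions}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Optimal Conductance Bounds for Metastable Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mangoubi, Pillai and Smith showed that the spectral gap of a Markov chain with $k$ rapidly mixing modes agrees with its conductance on a logarithmic scale. We find the optimal factor between the two. If a reversible chain on any state space has at most $k$ eigenvalues above $\cos\theta$, and its symmetrized conductance is $h$, then its gap lies between $\frac{\theta}{\pi(k-1)}\frac{h}{1+2h}$ and $h$. This gives the sharp constant in the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan in the limit of small conductance. We also show that, after a small change to the boundaries of the modes, the conductances between modes determine all of the slow eigenvalues. The geometric mean of the multiplicative errors is $O(1/\theta)$, which is optimal and does not depend on $k$. We derive the hypotheses from simple mixing and drift conditions, and check them for the random walk Metropolis algorithm on mixtures of Gaussians.
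\end{abstract}

\maketitle

\section{Introduction}

The efficiency of a Markov chain with a multimodal target is decided by its rare moves between modes. The stationary rate of these moves, the conductance, is often an explicit integral, while the spectral gap is not. Mangoubi, Pillai and Smith \cite[Lemma 3.4]{MPS} gave conditions under which one can be traded for the other. They consider kernels $Q_\beta$ with a fixed number $k$ of modes, and conclude that the spectral gap $\lambda_\beta$ and the smallest conductance $\Phi_{\min}$ of a mode satisfy
\begin{equation}\label{EqMPS}
\lim_{\beta\to\infty}\frac{\log\lambda_\beta}{\log\Phi_{\min}}=1,
\end{equation}
with the same limit for the conductance of the whole chain in place of $\lambda_\beta$. Such a limit hides every subexponential factor, and it describes only one of the $k-1$ slow eigenvalues. This paper determines how large the hidden factor can be, and then treats the other slow eigenvalues.

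Let $Q$ be reversible, let $0=\lambda_0\le\lambda_1\le\cdots$ be the min-max values of $I-Q$, and let $h$ be the symmetrized conductance defined in \eqref{EqDefH}. Our first result, Theorem \ref{ThmGap}, assumes only that $\lambda_k\ge\gamma$ for some $0<\gamma\le1$, and states that
\begin{equation}\label{EqIntro1}
\frac{\arccos(1-\gamma)}{\pi(k-1)}\cdot\frac{h}{1+2h}\le\lambda_1\le h .
\end{equation}
The constant on the left cannot be increased for any $k\ge2$ and any $\gamma=1-\cos(\pi/\ell)$ with $\ell=2,3,\dots$. Our second result, Theorem \ref{ThmSpec}, assumes in addition that there are $k$ modes of small conductance. It moves their boundaries slightly to obtain a partition $\cT$ for which the $k\times k$ matrix of conductances between modes has eigenvalues $\lambda_j(\cT)\ge\lambda_j$ with
\begin{equation}\label{EqIntro2}
\Big(\prod_{j=1}^{k-1}\frac{\lambda_j(\cT)}{\lambda_j}\Big)^{1/(k-1)}\le\frac{500}{\sqrt\gamma}.
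\end{equation}
This is optimal up to the value $500$. A second choice of boundaries makes every single ratio $O(k\log k/\sqrt\gamma)$. That bound is optimal up to the factor $\log k$, which we have not been able to remove. Theorem \ref{ThmCond} derives the hypotheses of both results from a weakened form of the conditions in \cite{MPS}, and recovers \eqref{EqMPS}.

The closest earlier work falls into three groups.
\begin{enumerate}
\item \emph{Improved Cheeger inequalities.} The order $\sqrt\gamma/k$ in \eqref{EqIntro1} is due to Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{KLLOT}, who showed for finite graphs that it is correct up to a constant. Their bound on the conductance $\Phi$, as quoted in Liu's extension to manifolds \cite{Liu}, is $\Phi\le10\sqrt2\,(k+1)\lambda_1/\sqrt{\lambda_k}$. The new content of \eqref{EqIntro1} is the exact constant: for small $h$ and $\lambda_k$, it replaces $10\sqrt2\,(k+1)$ by $\pi(k-1)/\sqrt2$. Higher-order inequalities \cite{LOT,KLLOT,Li} compare one eigenvalue with the worst conductance in a family of sets chosen for that eigenvalue, whereas \eqref{EqIntro2} uses one partition for the whole slow spectrum.
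\item \emph{Decomposition bounds.} The results of \cite{MR,JSTV} compare $\lambda_1$ with $\lambda_1(\cT)$ for a given partition whose restricted chains have gap $\gamma$. In general they lose a factor of order $1/\gamma$, which is unavoidable if the boundaries stay fixed (Remark \ref{RemFixed}). Partitions that preserve eigenvalues are also studied in graph coarsening \cite{Lou}.
\item \emph{Potential theory.} The papers \cite{BEGK,BG} give asymptotically exact eigenvalues in terms of capacities. A capacity is the value of a Dirichlet problem, while the question here is how much can be learned from one-step flows.
\end{enumerate}

A simple example explains the constant in \eqref{EqIntro1}. Put $k$ sticky wells on a line, $\ell$ steps apart, and let the chain move by simple random walk between them. Then:
\begin{enumerate}
\item A walk that starts between two wells is absorbed at rate $\gamma=1-\cos(\pi/\ell)$.
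\item A walk that leaves the first well reaches the last one before returning with probability $1/((k-1)\ell)=\arccos(1-\gamma)/(\pi(k-1))$.
\end{enumerate}
When the two end wells carry most of the mass, the conductance counts all departures and the gap counts only the successful ones. Inequality \eqref{EqIntro1} says that, as $h\to0$, no reversible chain wastes a larger share of its departures.

\subsection{Guide to Paper}
Section \ref{SecPrelim} fixes notation. Section \ref{SecMain} contains the three general theorems and the examples that show optimality. Section \ref{SecAppl} treats mixtures of Gaussians. Two longer lemmas are proved in Appendix \ref{SecApp}.

\section{Preliminaries}\label{SecPrelim}

\subsection{Basic Notation}
The kernel $Q$ acts on a measurable space $\Omega$ and is reversible with respect to a probability measure $\mu$. The letter $\pi$ always denotes the number. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $(X,Y)$ is one stationary step of the chain. For scalar or vector-valued $f$, the energy is
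\[
\En(f)=\tfrac12\E|f(X)-f(Y)|^2 ,
\]
and $\En(f,g)=\langle f,(I-Q)g\rangle$ is the associated bilinear form. We assume that $Q$ is ergodic, meaning that only constants have zero energy. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $k\ge2$.

\subsection{Conductance and the spectrum}
Let $J(A,B)=\P[X\in A,\,Y\in B]$, and put $J(A)=J(A,A^c)=\En(\one_A)$ and $\Phi(A)=J(A)/\mu(A)$. The conductance and the symmetrized conductance are
\begin{equation}\label{EqDefH}
\Phi=\inf_{0<\mu(A)\le1/2}\Phi(A),\qquad h=\inf_{0<\mu(A)<1}\frac{J(A)}{\mu(A)\mu(A^c)},
\end{equation}
so that $\Phi\le h\le2\Phi$. Define
\[
\lambda_j=\inf_{\dim W=j+1}\ \max_{0\ne f\in W}\frac{\En(f)}{\|f\|^2},
\]
with $\inf\emptyset=\infty$. We call $\lambda_1$ the spectral gap; the negative end of the spectrum of $Q$ is handled in Theorem \ref{ThmCond}. Testing with indicators gives $\lambda_1\le h$. If $\En(f)\ge\gamma\|f\|^2$ on a subspace of codimension at most $k$, then $\lambda_k\ge\gamma$.

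\subsection{Mode Chains and Restricted Chains}
All partitions have $k$ parts of positive measure. For the given partition into modes $S_1,\dots,S_k$, let $\Phi_{\min}$ and $\Phi_{\max}$ be the smallest and largest of the numbers $\Phi(S_i)$. Let $\Pi$ be the orthogonal projection onto the span of the $\one_{S_i}$. From $(a-b)^2\le2a^2+2b^2$ we get
\begin{equation}\label{EqStep}
\En(\Pi f)\le2\Phi_{\max}\|\Pi f\|^2 .
\end{equation}

\begin{defn}[Mode Chain]
The mode chain of a partition $\cT=(T_1,\dots,T_k)$ has transition matrix $Q^{\cT}(i,j)=J(T_i,T_j)/\mu(T_i)$. The eigenvalues of $I-Q^{\cT}$ are $0=\lambda_0(\cT)<\lambda_1(\cT)\le\dots\le\lambda_{k-1}(\cT)$.
\end{defn}
These are the min-max values of $\En$ on the span of the $\one_{T_i}$, so $\lambda_j(\cT)\ge\lambda_j$.

\begin{defn}[Restricted Chain]
The kernel $\hat Q$ proposes a move from $Q$ and rejects it if it leaves the current mode $S_i$.
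\end{defn}
This kernel is reversible with respect to $\mu$ and to each conditioned measure $\mu|_{S_i}$, and its energy is at most $\En$.

\section{Generic Metastability Bounds}\label{SecMain}

This section has three results:
\begin{enumerate}
\item Theorem \ref{ThmGap} compares the spectral gap with the conductance.
\item Theorem \ref{ThmSpec} compares all slow eigenvalues with those of a mode chain.
\item Theorem \ref{ThmCond} obtains the hypotheses of both from mixing and drift conditions.
\end{enumerate}

\subsection{Metastability and the Spectral Gap}

The first result needs no partition. Its hypothesis says only that there are at most $k$ slow directions.

\begin{thm}[Sharp Gap--Conductance Bound]\label{ThmGap}
Suppose that $\lambda_k\ge\gamma$ for some $0<\gamma\le1$, and let $\theta=\arccos(1-\gamma)\ge\sqrt{2\gamma}$. Then
\[
\frac{\theta}{\pi(k-1)}\cdot\frac{h}{1+2h}\le\lambda_1\le h .
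\]
\end{thm}

We reduce the theorem to the following inequality for a vibrating string, which is proved in Appendix \ref{SecApp}.

\begin{lemma}[String Inequality]\label{LemString}
Let $H>0$. Let $\rho$ be a bounded measurable function on $(0,1)$, not almost everywhere zero, with $0\le\rho(v)\le(Hv(1-v))^{-2}$. Let $\nu_1<\nu_2<\cdots$ be the eigenvalues of
\[
-F''=\nu\rho F,\qquad F(0)=F(1)=0 .
\]
Then $H\sqrt{\nu_k}\le\pi(k-1)\nu_1$ for every $k\ge2$.
\end{lemma}

The reduction replaces each transition by a segment of unit length. The cosine enters as it does in von Below's relation between the spectra of a graph and of its metric graph \cite{vB}.

\begin{proof}[Proof of Theorem \ref{ThmGap}]
Only the lower bound needs proof, and we may assume $h>0$. Fix a nonconstant function $f$ that takes finitely many values, each with positive probability.

\textbf{Part 1: Building the string.} Let $D=f(Y)-f(X)$ and $Z=f(X)+UD$, where $U$ is uniform on $[0,1]$ and independent of $(X,Y)$. Then
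\begin{equation}\label{EqZ}
\E D^2=2\En(f),\qquad \Var Z=\Var f-\tfrac13\En(f).
\end{equation}
Let $t\in(\min f,\max f)$ be different from the values of $f$, and let $B_t$ be the event that $t$ lies between $f(X)$ and $f(Y)$. Its probability is $2c(t)$, where $c(t)=J(\{f<t\})>0$. Define the positive step functions
\[
p(t)=\E\big[|D|^{-1};B_t\big],\qquad w(t)=\E\big[|D|;B_t\big].
\]
The law of $Z$ is $p(t)\,dt$ together with possible atoms at the values of $f$. For Lipschitz $u$ we have $\E[u'(Z)^2D^2]=\int u'(t)^2w(t)\,dt$, where the integrand on the left is zero if $D=0$.

By Cauchy--Schwarz, $pw\ge4c^2$. The number $V(t)=\P[Z<t]$ differs from $\mu(f<t)$ by at most $c(t)$, so the definition of $h$ gives $V(1-V)\le c/h+c$. Hence
\begin{equation}\label{EqIso}
pw\ge H^2V^2(1-V)^2,\qquad H=\frac{2h}{1+h}.
\end{equation}
Let $t(v)$ be the quantile function of $Z$, which is continuous and piecewise linear. Put $\rho=0$ where $t(\cdot)$ is flat, and elsewhere put
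\[
\rho(v)=\frac{t'(v)}{w(t(v))}=\frac{1}{p(t(v))\,w(t(v))}.
\]
By \eqref{EqIso}, Lemma \ref{LemString} applies to $\rho$.

\textbf{Part 2: An upper bound for $\nu_1$.} Take $F(v)=-\int_0^v(t(s)-\E Z)\,ds$, which vanishes at both ends. Integration by parts and Cauchy--Schwarz give
\[
\Var Z=\int F'^2\,dv=\int Ft'\,dv\le\Big(\int\rho F^2\,dv\Big)^{1/2}\Big(\int w(t)\,dt\Big)^{1/2}.
\]
Since $\int w=\E D^2$, it follows that
\begin{equation}\label{EqNu1}
\nu_1\le\frac{\int F'^2}{\int\rho F^2}\le\frac{\E D^2}{\Var Z}.
\end{equation}

\textbf{Part 3: A lower bound for $\nu_k$.} Let $F_j$ be the eigenfunctions of the string, normalized by $\int\rho F_iF_j=\delta_{ij}$. For $b=(b_0,\dots,b_k)\ne0$, set
\[
F=\sum_{j=1}^kb_jF_j,\qquad g=b_0-\sum_{j=1}^k\frac{b_j}{\nu_j}F_j' .
\]
Then $g'=\rho F$. So $g(v)=u(t(v))$ for a Lipschitz function $u$ that depends linearly on $b$, and $u'(t(v))=F(v)/w(t(v))$ off the flat pieces. Changing variables,
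\begin{equation}\label{EqTest}
\E[u(Z)^2]=\int g^2=b_0^2+\sum_{j=1}^k\frac{b_j^2}{\nu_j},\qquad
\E[u'(Z)^2D^2]=\int\rho F^2=\sum_{j=1}^kb_j^2 .
\end{equation}

Every $y\in H^1[0,1]$ satisfies
\[
\int_0^1(y'^2-\theta^2y^2)\ge\frac{\theta}{\sin\theta}\Big(\cos\theta\,\big(y(0)^2+y(1)^2\big)-2y(0)y(1)\Big).
\]
To see this, write $y=y_0+y_1$, where $y_0''+\theta^2y_0=0$ and $y_1$ vanishes at both ends. The contribution of $y_0$ is the right-hand side, the cross term is zero, and the contribution of $y_1$ is nonnegative because $\theta<\pi$. Apply this to $y(s)=u(f(X)+sD)$ and take expectations:
\[
\frac{2\theta}{\sin\theta}\Big(\En(u\circ f)-\gamma\|u\circ f\|^2\Big)\le\E[u'(Z)^2D^2]-\theta^2\E[u(Z)^2].
\]
If $\nu_k<\theta^2$, then \eqref{EqTest} makes the right-hand side negative for every $b\ne0$. The functions $u\circ f$ then form a space of dimension $k+1$ on which every Rayleigh quotient is below $\gamma$. This contradicts $\lambda_k\ge\gamma$, so $\nu_k\ge\theta^2$.

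\textbf{Part 4: Conclusion.} Lemma \ref{LemString} now gives $H\theta\le\pi(k-1)\nu_1$. By \eqref{EqZ} and \eqref{EqNu1}, this implies
\[
\frac{\Var f}{\En(f)}\le\frac13+\frac{\pi(k-1)}{\theta}\Big(1+\frac1h\Big)\le\frac{\pi(k-1)}{\theta}\Big(2+\frac1h\Big).
\]
Functions with finitely many values are dense in $L^2(\mu)$, so the theorem follows.
\end{proof}

Our examples of optimality use the following construction.

\begin{defn}[Well Chain]\label{DefWell}
Take a finite connected graph with $k$ marked vertices, called wells, positive weights $m_1,\dots,m_k$ with sum $1$, and a small $q>0$. Give each unmarked vertex mass $q$ times its degree, and share the remaining mass among the wells in proportion to the $m_i$. Set $\mu(x)Q(x,y)=q$ along each edge, and let the wells hold with the remaining probability.
\end{defn}

Away from the wells this chain is simple random walk. The \emph{path example} has wells at $0,\ell,\dots,(k-1)\ell$ on the path $\{0,\dots,(k-1)\ell\}$, where $\ell\ge2$. Functions that vanish at the wells have Rayleigh quotient at least $1-\cos(\pi/\ell)$, so $\lambda_k\ge1-\cos(\pi/\ell)$.

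\begin{lemma}[Optimality of Theorem \ref{ThmGap}]
Let $k,\ell\ge2$ be integers, let $\theta=\pi/\ell$, and let $0<\delta<\frac12$. There are chains with $\lambda_k\ge1-\cos\theta$ along which $h\to0$ and
\[
\limsup\frac{\lambda_1}{h}\le\limsup\frac{\lambda_1}{\Phi}\le\frac{1}{(1-\delta)^2}\cdot\frac{\theta}{\pi(k-1)} .
\]
\end{lemma}

\begin{proof}
In the path example, take $m_k=1-\delta$ and $m_1\ge\delta(1-\delta)$, and let $q\to0$. Then $h=O(q)$. A set of measure at most $\frac12$ misses the last well, so $\Phi\ge q/(\delta+o(1))$. The function $f(x)=x/((k-1)\ell)$ has energy $q/((k-1)\ell)$ and variance at least $m_1m_k-o(1)$. Dividing gives the claim.
\end{proof}

The upper bound $\lambda_1\le h$ is an equality for two-state chains.

\subsection{Metastability and the Slow Spectrum}

The factor $k-1$ in Theorem \ref{ThmGap} is the cost of describing $k$ modes by one cut. We now keep the flows between all pairs of modes.

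\begin{assumptions}\label{AssSpec}
For some $0<\gamma\le1$ and some partition $S_1,\dots,S_k$:
\begin{enumerate}
\item \textbf{Few Slow Directions:} $\lambda_k\ge\gamma$.
\item \textbf{Small Conductance:} $\epsilon:=k\Phi_{\max}/\gamma\le1/4000$.
\end{enumerate}
\end{assumptions}

The masses of the modes are unrestricted, and the slow eigenvalues may be of very different sizes.

\begin{thm}[Slow Spectrum and Conductances]\label{ThmSpec}
Under Assumptions \ref{AssSpec}, we have $\lambda_1>0$, and there are partitions $\cT$ and $\cT'$ with $\mu(S_i\cap T_i\cap T_i')\ge(1-1000\epsilon)\mu(S_i)$ for all $i$ such that
\begin{equation}\label{EqSpec}
\Big(\prod_{j=1}^{k-1}\frac{\lambda_j(\cT)}{\lambda_j}\Big)^{1/(k-1)}\le\frac{500}{\sqrt\gamma},
\qquad
\frac1{k-1}\sum_{j=1}^{k-1}\frac{\lambda_j(\cT')}{\lambda_j}\lesssim\frac{\log k}{\sqrt\gamma}.
\end{equation}
In particular, $\lambda_j\le\lambda_j(\cT')\lesssim(k\log k)\gamma^{-1/2}\lambda_j$ for every $j<k$.
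\end{thm}

We first choose a core inside each mode that will never be reassigned. The next lemma is proved in Appendix \ref{SecApp}.

\begin{lemma}[Cores]\label{LemCore}
Under Assumptions \ref{AssSpec}, we have $\lambda_1>0$. There are sets $\cC_i\subset S_i$ with $\mu(\cC_i)\ge(1-1000\epsilon)\mu(S_i)$, affinely independent points $a_1,\dots,a_k\in\R^{k-1}$, and a square-integrable map $\bG:\Omega\to\R^{k-1}$ with these properties.
\begin{enumerate}
\item If $\Pi g=0$, or if $g$ vanishes on every $\cC_i$, then $\|g\|^2\le2\En(g)/\gamma$.
\item $\bG=a_i$ on $\cC_i$, and $\En(\bG)\le4(k-1)$.
\item Let $\cT$ be a partition with $T_i\supset\cC_i$ for all $i$. Let $M_{\cT}$ be the matrix of the quadratic form $v\mapsto\En(\sum_i(v\cdot a_i)\one_{T_i})$ on $\R^{k-1}$. Then
\[
\prod_{j=1}^{k-1}\frac{\lambda_j(\cT)}{\lambda_j}\le\Big(\frac83\Big)^{k-1}\det M_{\cT},\qquad
\sum_{j=1}^{k-1}\frac{\lambda_j(\cT)}{\lambda_j}\le\frac83\tr M_{\cT}.
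\]
\end{enumerate}
\end{lemma}

The proof of the theorem borrows three tools: the weighted choice of a level set from \cite{KLLOT}, the uncrossing of minimum cuts from \cite{GH}, and random assignment to terminals \cite{CKR} with the exponential shifts of \cite{MPX}.

\begin{proof}[Proof of Theorem \ref{ThmSpec}]
For $b\in\R^k$, let
\[
K(b)=\min\{\En(g): g=b_i\text{ on }\cC_i\text{ for all }i\}.
\]
Since $\lambda_1>0$, the energy is coercive on functions that vanish on any one core. So the minimizers here and below exist, are unique, and depend linearly on the prescribed values. Thus $K$ is a quadratic form that vanishes only on constant vectors.

\textbf{Part 1: A cut comparable to a capacity.} Let $\mathcal I\subset\{1,\dots,k\}$ have $m\ge2$ elements. For $i\in\mathcal I$, let $u_i$ minimize $\En$ among functions that are constant on each of the $k$ cores, equal $1$ on $\cC_i$, and equal $0$ on the other cores indexed by $\mathcal I$. Truncation gives $0\le u_i\le1$, and linearity gives $\sum_{i\in\mathcal I}u_i=1$.

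On any core, at most one $u_i$ exceeds $\frac12$. So we can choose $i$ such that $u=u_i$ exceeds $\frac12$ on at most $k/m$ cores. One of them is $\cC_i$, where $u=1$. Hence there is an interval $(s,s+\Delta)\subset(\frac12,1)$, with $\Delta\ge m/(2k)$, that contains no value taken by $u$ on a core.

Let $\kappa=\En(u)$ and $w=\min\{(u-s)_+,\Delta\}$. The function $w-\Delta u$ is constant on each core and vanishes on those indexed by $\mathcal I$, so it is $\En$-orthogonal to $u$. As $w$ is a nondecreasing $1$-Lipschitz function of $u$,
\[
\En(w)\le\En(w,u)=\Delta\kappa .
\]
Let $\chi(t)$ be the distance from $t$ to $\R\setminus(s,s+\Delta)$, and let $g=\chi\circ u$. Then $g$ vanishes on all cores and $\En(g)\le\En(w)$, so $\|g\|^2\le2\Delta\kappa/\gamma$. With $d=|w(X)-w(Y)|$, we obtain
\[
\int\chi(t)J(\{u>t\})\,dt=\frac12\E\Big|\int_{u(X)}^{u(Y)}\chi\Big|
\le\frac12\E\big[d\,(g(X)+d)\big]\le\frac{\Delta\kappa}{\sqrt\gamma}+\Delta\kappa .
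\]
Since $\int\chi=\Delta^2/4$, some level set $B=\{u>t\}$ with $t\in(s,s+\Delta)$ satisfies
\begin{equation}\label{EqCut}
J(B)\le\frac{8\kappa}{\Delta\sqrt\gamma}\le\frac{16}{\sqrt\gamma}\cdot\frac km\,\kappa .
\end{equation}

\textbf{Part 2: Eliminating the modes one at a time.} Start with $\mathcal I=\{1,\dots,k\}$, apply Part 1, delete the chosen index, and repeat until one index remains. Relabel so that index $i$ is deleted at step $i$. That step produces a set $B_i$ and the number
\[
\kappa_i=\min\{K(b): b_i=1,\ b_{i+1}=\dots=b_k=0\}.
\]
Let $K^0$ be the matrix of $K$ on $\{b_k=0\}$. By the Schur complement formula, $\kappa_i$ is the ratio of its leading principal minors of orders $i$ and $i-1$. So $\prod_{i<k}\kappa_i=\det K^0$. Since $\prod_{m=2}^k(k/m)\le e^{k-1}$, Inequality \eqref{EqCut} gives
\begin{equation}\label{EqProd}
\prod_{i<k}J(B_i)\le\Big(\frac{16e}{\sqrt\gamma}\Big)^{k-1}\det K^0 .
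\end{equation}

\textbf{Part 3: From cuts to a partition.} Work in the finite algebra generated by the cores and the $B_i$. For $i<k$, let $\mathcal A_i$ consist of the sets that contain $\cC_i$, miss $\cC_j$ for all $j>i$, and split no core. Thus $B_i\in\mathcal A_i$. Among the minimizers of $J$ on $\mathcal A_i$, choose one, $A_i$, that is minimal under inclusion.

Recall that $J(A\cap B)+J(A\cup B)$ and $J(A\setminus B)+J(B\setminus A)$ are both at most $J(A)+J(B)$. Let $j<i$. If $\cC_j\subset A_i$, then $A_j\cap A_i\in\mathcal A_j$ and $A_j\cup A_i\in\mathcal A_i$. So $A_j\cap A_i$ is a minimizer, which forces $A_j\subset A_i$. Otherwise $A_j\setminus A_i\in\mathcal A_j$ and $A_i\setminus A_j\in\mathcal A_i$, and the same argument forces $A_j\cap A_i=\emptyset$.

Put $A_k=\Omega$ and $T_i=A_i\setminus\bigcup_{j<i}A_j$. These sets form a partition $\cT$ with $T_i\supset\cC_i$. Each $A_i$ is the union of $T_i$ and some $T_j$ with $j<i$, so the change of basis from $(\one_{T_i})_{i<k}$ to $(\one_{A_i})_{i<k}$ has determinant $1$. By Hadamard's inequality and \eqref{EqProd},
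\[
\det\big(\En(\one_{T_i},\one_{T_j})\big)_{i,j<k}=\det\big(\En(\one_{A_i},\one_{A_j})\big)_{i,j<k}
\le\prod_{i<k}J(A_i)\le\Big(\frac{16e}{\sqrt\gamma}\Big)^{k-1}\det K^0 .
\]
Now substitute $b_i=v\cdot(a_i-a_k)$, which multiplies the first and last determinants by the same positive number. The first matrix becomes $M_{\cT}$. The last becomes the matrix of the form $v\mapsto K((v\cdot a_i)_i)$, which is at most $\En(v\cdot\bG)$. Its trace is therefore at most $4(k-1)$, and its determinant is at most $4^{k-1}$. Hence $\det M_{\cT}\le(64e/\sqrt\gamma)^{k-1}$. As $\frac83\cdot64e<500$, Lemma \ref{LemCore}(3) gives the first bound in \eqref{EqSpec}.

\textbf{Part 4: The second partition.} Let $p=\log(k+1)$, and let $\xi_1,\dots,\xi_k$ be independent with density proportional to $e^{-pt}$ on $[0,1]$. On that interval the density equals $p(\P[\xi_1\ge t]+1/k)$. So for all real $t$ and all $\delta>0$,
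\begin{equation}\label{EqShift}
\P[t\le\xi_i\le t+\delta]\le p\delta\,\big(\P[\xi_i\ge t]+1/k\big).
\end{equation}
For $z\in\R^{k-1}$, let $\iota(z)$ be the first index that minimizes $e^{-\xi_i}|z-a_i|$, and let $r(z)=\min_i|z-a_i|$. Then $|z-a_{\iota(z)}|\le e\,r(z)$. For two points at distance $d=|z-z'|>0$, it follows that
\[
|a_{\iota(z)}-a_{\iota(z')}|\le6(r(z)+d).
\]

Suppose $d\le r(z)/2$. Each score $\xi_i-\log|z-a_i|$ changes by at most $2d/r(z)$ when $z$ is replaced by $z'$. So the labels can differ only if the top score at $z$ leads by at most $\delta=4d/r(z)$. For each $i$, condition on the other shifts and apply \eqref{EqShift}. Summing over $i$ bounds the probability of different labels by $2p\delta$. Together with the deterministic bound, which suffices when $d>r(z)/2$, this gives
\[
\E|a_{\iota(z)}-a_{\iota(z')}|^2\lesssim p\,d\,(r(z)+d)\qquad\text{for all }z,z'.
\]

Let $T_i'=\{x:\iota(\bG(x))=i\}$, which contains $\cC_i$. The function $r\circ\bG$ vanishes on the cores, so $\|r\circ\bG\|^2\le2\En(\bG)/\gamma$. Take $z=\bG(X)$ and $z'=\bG(Y)$ above, and apply Cauchy--Schwarz:
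\[
\E[\tr M_{\cT'}]\lesssim p\Big(\En(\bG)^{1/2}\|r\circ\bG\|+\En(\bG)\Big)\lesssim\frac{(k-1)\log k}{\sqrt\gamma}.
\]
Some choice of the shifts achieves this bound, and Lemma \ref{LemCore}(3) finishes the proof.
\end{proof}

\begin{lemma}[Optimality of Theorem \ref{ThmSpec}]
Fix integers $k,\ell\ge2$. For each of the following statements there is a chain that satisfies Assumptions \ref{AssSpec} with $\gamma=1/(2\ell^2)$, and for which the statement holds for every partition $\cT$:
\begin{enumerate}
\item The geometric mean of the ratios $\lambda_j(\cT)/\lambda_j$ is at least $\ell/2$.
\item $\lambda_{k-1}(\cT)/\lambda_{k-1}\ge(k-1)\ell/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use well chains with $m_i=1/k$ and let $q\to0$. Any partition with one well in each part then has $\Phi_{\max}\to0$.

For (1), take the path example. By the matrix-tree theorem, $\prod_{j\ge1}\lambda_j(\cT)$ is the weighted number of spanning trees for the edge weights $J(T_i,T_j)$, divided by $\prod_i\mu(T_i)$. This is at least $q^{k-1}k^k$. Test functions that are linear between wells give, by the same formula, $\prod_{j=1}^{k-1}\lambda_j\le(1+o(1))(q/\ell)^{k-1}k^k$.

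For (2), join each well to one central vertex by a path of $\ell$ edges. The walk killed at the wells has the positive eigenfunction $\cos(\pi s/(2\ell))$, where $s$ is the distance to the centre. So $\lambda_k\ge1-\cos(\pi/(2\ell))\ge1/(2\ell^2)$. Functions that vanish at the centre and are linear on each leg give $\lambda_{k-1}\le(1+o(1))kq/\ell$. On the other hand, $\lambda_{k-1}(\cT)\ge\max_i\Phi(T_i)$. If each part contains one well, the part containing the centre has conductance at least $(1-o(1))k(k-1)q$. Otherwise some part contains no well, and its conductance stays bounded away from zero.
\end{proof}

\begin{remark}\label{RemFixed}
The boundaries do have to move. Let $\gamma<1$, and take a path on four states with edge flows $q$, $q(1-\gamma)/\gamma$ and $q$. Give the two inner states mass $q/\gamma$ each, and the two outer states equal mass. If $\cT$ cuts the middle edge, both restricted chains have gap at least $\gamma$. Yet $\lambda_1(\cT)=4q(1-\gamma)/\gamma$, while $\lambda_1\le(4+o(1))q$ as $q\to0$.
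\end{remark}

\subsection{Mixing and Drift Conditions}

The next conditions are modelled on those of \cite{MPS}. They ask only for constant accuracy in total variation, and they involve no hitting-time bounds or covering sets.

\begin{assumptions}\label{AssCond}
There are sets $G_i\subset S_i$ of positive measure with union $G$, an integer $t_*\ge1$, and numbers $\alpha,p\in(0,1]$ such that:
\begin{enumerate}
\item \textbf{Mixing From Good Sets:} $\|\hat Q^{t_*}(x,\cdot)-\mu|_{S_i}\|_{\mathrm{TV}}\le\frac14$ for all $i$ and all $x\in G_i$.
\item \textbf{Drift:} Some measurable $V:\Omega\to[1,\infty)$ satisfies $QV\le(1-\alpha)V$ outside $G$.
\item \textbf{Connectedness:} $\mu(S_i)\ge p$ for all $i$, and the pairs $\{i,j\}$ with $J(G_i,G_j)\ge p\Phi_{\min}$ form a connected graph on $\{1,\dots,k\}$.
\end{enumerate}
\end{assumptions}

\begin{thm}[Simple Conditions]\label{ThmCond}
Let Parts (1) and (2) of Assumptions \ref{AssCond} hold, and set $\gamma=\alpha/(42t_*)$. Then $\lambda_k\ge\gamma$. If $k\Phi_{\max}\le\gamma/4000$, the spectrum of $Q$ lies in $[-1+\gamma^2/27-\Phi_{\max},\,1]$. If Part (3) holds, then
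\[
\frac{p\gamma}{5k}\,\Phi_{\min}\le\lambda_1\le h\le\frac{\Phi_{\min}}{p}.
\]
\end{thm}

\begin{proof}
\textbf{Part 1: The bound on $\lambda_k$.} Let $f\in L^2(\mu)$ have mean $m_i$ on $G_i$. Let $\hat X_t$ be the restricted chain, and put $D(x)=\E_x(f(x)-f(\hat X_{t_*}))^2$. For $x,y\in G_i$, the two laws of $\hat X_{t_*}$ have a common part of mass at least $\frac12$, so $(f(x)-f(y))^2\le4D(x)+4D(y)$. The inequality $1-s^t\le t(1-s)$ on $[-1,1]$ gives $\int D\,d\mu\le2t_*\En(f)$. Therefore
\begin{equation}\label{EqLocal}
\sum_i\int_{G_i}(f-m_i)^2\,d\mu\le8t_*\En(f).
\end{equation}
Next, $2g(x)g(y)\le g(x)^2V(y)/V(x)+g(y)^2V(x)/V(y)$. By reversibility and the drift condition, $\En(g)\ge\alpha\|g\|^2$ whenever $g$ vanishes on $G$. For general $g$, apply this to $g-g\one_G$ and use $\En(g\one_G)\le2\|g\one_G\|^2$ to get
\begin{equation}\label{EqDrift}
\alpha\|g\|^2\le2\En(g)+5\|g\one_G\|^2 .
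\end{equation}
If all $m_i$ are zero, these two bounds give $\alpha\|f\|^2\le42t_*\En(f)$. Hence $\lambda_k\ge\gamma$.

\textbf{Part 2: The negative spectrum.} Let $\|f\|=1$ and $\delta=\langle f,(I+Q)f\rangle+\Phi_{\max}$. Since $\big||a|-|b|\big|\le|a+b|$, we have $\En(|f|)\le\langle f,(I+Q)f\rangle$. By \eqref{EqStep} and Lemma \ref{LemCore}(1), the function $g=|f|-\Pi|f|$ satisfies $\|g\|^2\le8\delta/\gamma$. Consequently
\[
\E[f(X)^2;\ X,Y\text{ lie in different modes}]\le2\|g\|^2+2\Phi_{\max}\le18\delta/\gamma ,
\]
and so $\langle f,(I+\hat Q)f\rangle\le37\delta/\gamma$.

Put $D_t(x)=\E_x(f(x)-(-1)^tf(\hat X_t))^2$. The spectral inequality of Part 1, applied to $-\hat Q$, gives $\int D_t\,d\mu\le74t\delta/\gamma$. For $x\in G$, the laws of $\hat X_{t_*}$ and $\hat X_{t_*+1}$ have a common part of mass at least $\frac12$, so $f(x)^2\le D_{t_*}(x)+D_{t_*+1}(x)$. Thus $\|f\one_G\|^2\le222t_*\delta/\gamma$. Applying \eqref{EqDrift} to $|f|$ gives $\alpha\le1112t_*\delta/\gamma$, and hence $\delta\ge\gamma^2/27$.

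\textbf{Part 3: Comparison with $\Phi_{\min}$.} Write $m_i-m_j=(m_i-f(X))+(f(X)-f(Y))+(f(Y)-m_j)$ on the event $\{X\in G_i,\,Y\in G_j\}$. With \eqref{EqLocal}, this gives
\[
\sum_{i<j}J(G_i,G_j)(m_i-m_j)^2\le27t_*\En(f).
\]
Following a path in the connected graph, we get $(m_i-m_1)^2\le27kt_*\En(f)/(p\Phi_{\min})$ for every $i$. So $\|(f-m_1)\one_G\|^2\le35kt_*\En(f)/(p\Phi_{\min})$, and \eqref{EqDrift} yields $\alpha\Var f\le177kt_*\En(f)/(p\Phi_{\min})$. This proves the lower bound. For the upper bound, test $h$ on a mode with conductance $\Phi_{\min}$.
\end{proof}

\begin{cor}\label{CorLog}
Consider a family of chains that satisfy Assumptions \ref{AssCond}, with $\Phi_{\max}\to0$ and $kt_*/(\alpha p)=\Phi_{\max}^{-o(1)}$. Then Theorems \ref{ThmGap} and \ref{ThmSpec} eventually apply, the absolute spectral gap eventually equals $\lambda_1$, and both $\log\lambda_1/\log\Phi_{\min}$ and $\log\Phi/\log\Phi_{\min}$ tend to $1$.
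\end{cor}

\begin{proof}
Eventually $k\Phi_{\max}\le\gamma/4000$ and $\gamma^2/27-\Phi_{\max}\ge\Phi_{\min}/p$. Apply Theorem \ref{ThmCond} and $\Phi\le h\le2\Phi$.
\end{proof}

\begin{remark}
Corollary \ref{CorLog} contains \cite[Lemma 3.4]{MPS}. We read Assumptions 3.3 of that paper as its proof requires: the kernels are reversible, the good sets contain the balls of radius $m$ about the privileged points $s_i$, and the threshold $r_5$ is at least an inverse polynomial in $\beta$.

Their Part (1) then gives our Part (1) with polynomial $t_*$, a constant lower bound on $\mu(S_i)$, and $\Phi_{\max}\le e^{-c\beta}$. Their Lyapunov function is at least $e^{m\beta}$ outside $G$, so their Part (2) gives ours with $1/\alpha$ polynomial.

For our Part (3), let $u(x)$ be the probability that the first state outside $S_i$ lies in $S_j$, starting from $x$. Integrating $u=Qu$ over $S_i$ and using reversibility gives
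\[
J(S_i,S_j)=\int_{S_i}u(x)\,Q(x,S_i^c)\,\mu(dx).
\]
Along each edge of their connectedness graph, this is at least $r_5\mu(S_i)\Phi_{\min}$. Their Part (4) gives $J(G_i,G_j)\ge J(S_i,S_j)-2\Phi_{\min}^4$. So our Part (3) holds with $1/p$ polynomial.
\end{remark}

\section{Application to Mixtures of Gaussians}\label{SecAppl}

\begin{defn}[Random Walk Metropolis Algorithm]
Given a density $\varrho$ on $\R^d$ and a step variance $s^2$, the algorithm at $x$ proposes $y\sim\mathcal N(x,s^2\mathrm{Id})$. It moves to $y$ with probability $\min\{1,\varrho(y)/\varrho(x)\}$, and otherwise stays at $x$.
\end{defn}

Let $Q$ be this kernel with step variance $\sigma^2/d$ and target
\[
\mu=\sum_{i=1}^kw_i\,\mathcal N(z_i,\sigma^2\mathrm{Id}),\qquad w=\min_iw_i>0 .
\]
The example in \cite[Section 4]{MPS} has $d=1$, two equal weights, and centres $\pm1$.

\begin{thm}\label{ThmMix}
For all centres, all weights and all $\sigma>0$,
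\[
\frac{1}{440(k-1)\sqrt d}\cdot\frac{h}{1+2h}\le\lambda_1\le h .
\]
There is an absolute constant $C$ such that, if $|z_i-z_j|^2\ge C\sigma^2\log(d/w)$ for all $i\ne j$, then some partition $\cT$ satisfies
\[
1\le\Big(\prod_{j=1}^{k-1}\frac{\lambda_j(\cT)}{\lambda_j}\Big)^{1/(k-1)}\lesssim\sqrt d .
\]
\end{thm}

\begin{proof}
We use \cite[Theorem 1]{ALPW}: for a target proportional to $e^{-U}$, with $U$ twice continuously differentiable, $L$-smooth and $m$-strongly convex, the algorithm with step variance $s^2$ has gap at least $1.972\times10^{-4}\,ms^2e^{-2Lds^2}$. For one component of our mixture, $L=m=\sigma^{-2}$, so its gap is at least $\gamma=2.6\times10^{-5}/d$.

The passage to the mixture is standard; see \cite{MR,KLV}. Let $\mu_i$ be the $i$th component, $\varrho_i$ its density, and $\En_i$ the energy of its Metropolis chain. Since $\min\{\varrho(x),\varrho(y)\}\ge\sum_iw_i\min\{\varrho_i(x),\varrho_i(y)\}$,
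\[
\En(f)\ge\sum_iw_i\En_i(f)\ge\gamma\sum_iw_i\Var_{\mu_i}f .
\]
The right-hand side is $\gamma\|f\|^2$ when $f$ has mean zero under every $\mu_i$. So $\lambda_k\ge\gamma$, and Theorem \ref{ThmGap} gives the first claim.

For the second claim, let $S_i$ be the Voronoi cells of the centres, let $\Delta=\min_{i\ne j}|z_i-z_j|$, and let $\eta=ke^{-\Delta^2/(16\sigma^2)}$. A draw from $\mu_i$ and the proposal made from it are Gaussian with mean $z_i$ and covariance at most $2\sigma^2\mathrm{Id}$. Each lies outside $S_i$ with probability at most $\eta$. Hence $J(S_i)\le2\eta$ and $\mu(S_i)\ge w(1-\eta)$. Since $2\le k\le1/w$, Assumptions \ref{AssSpec} hold when $C$ is large enough, and Theorem \ref{ThmSpec} applies.
\end{proof}

\appendix

\section{Technical Bounds for Theorems \ref{ThmGap} and \ref{ThmSpec}}\label{SecApp}

The first proof compares modified Pr\"ufer angles at two values of the spectral parameter, a method that Ashbaugh and Benguria \cite{AB} used for ratios of eigenvalues.

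\begin{proof}[Proof of Lemma \ref{LemString}]
Write $n=k-1$. Replacing $\rho$ by $\rho\one_{[\eta,1-\eta]}$ can only increase $\nu_k$, and the new first eigenvalue tends to $\nu_1$ as $\eta\to0$. So we may assume that $\rho$ vanishes near $0$ and $1$.

\textbf{Part 1: A change of variables.} Put
\[
v=\tfrac12(1+\tanh x),\qquad q(x)=H^2\rho(v)v^2(1-v)^2\in[0,1],
\]
and let $[x_-,x_+]$ contain the support of $q$. For $\nu>0$, let $F$ solve $-F''=\nu\rho F$ with $F(0)=0$ and $F'(0)=1$. Then $\psi(x)=F(v)\cosh x$ satisfies
\[
\psi''=\Big(1-\frac{4\nu}{H^2}\,q\Big)\psi .
\]
For $x\le x_-$ we have $\psi=e^x/2$. For $x\ge x_+$ we have $\psi=(Ae^{-x}+F(1)e^x)/2$ with a constant $A$, so that
\begin{equation}\label{EqEnd}
F(1)=e^{-x_+}(\psi+\psi')(x_+).
\end{equation}

Suppose that $4\nu/H^2=1+\omega^2$ with $\omega>0$, and set $\phi_\omega=\arctan(1/\omega)$. Define a continuous angle $\varphi$ by $\psi=R\cos\varphi$ and $\psi'=-\omega R\sin\varphi$, with $R>0$ and $\varphi(x_-)=-\phi_\omega$. Then
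\[
\varphi'=\omega-\frac{1+\omega^2}{\omega}(1-q)\cos^2\varphi .
\]
The rescaled angle $\tau_\omega=(\varphi+\phi_\omega)/\omega$ therefore solves
\begin{equation}\label{EqClock}
\tau_\omega'=1-(1-q)\,y_\omega(\tau_\omega)^2,\qquad\tau_\omega(x_-)=0,
\end{equation}
where
\[
y_\omega(s)=\frac{\cos(\omega s-\phi_\omega)}{\cos\phi_\omega}=\cos\omega s+\frac{\sin\omega s}{\omega}.
\]

\textbf{Part 2: The first eigenvalue.} Take $\nu=\nu_1$ and $a=4\nu_1/H^2$. Then $\psi$ is positive and decays exponentially at both ends. From $\int(\psi'^2+\psi^2)=a\int q\psi^2$ we get $a>1$, so we can write $a=1+\alpha^2$ with $\alpha>0$.

Since $\psi''\le\psi$, the function $e^{-x}(\psi+\psi')$ is nonincreasing and $e^x(\psi-\psi')$ is nondecreasing. They vanish at $x_+$ and $x_-$ respectively. Hence $|\psi'|\le\psi$, and the angle stays in $[-\phi_\alpha,\phi_\alpha]$ and equals $\phi_\alpha$ at $x_+$. With $L=2\phi_\alpha/\alpha$, this says that
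\begin{equation}\label{EqFirst}
0\le\tau_\alpha\le L,\qquad\tau_\alpha(x_+)=L .
\end{equation}

\textbf{Part 3: Comparing the angles.} The function $\omega\mapsto\omega L-2\phi_\omega$ is increasing and unbounded, and it vanishes at $\alpha$. Fix $\omega>\alpha$ by
\begin{equation}\label{EqOmega}
\omega L=n\pi+2\phi_\omega ,
\end{equation}
and set $b=1+\omega^2$. We claim that $|y_\omega|\le y_\alpha$ on $[0,L]$.

Both sides are symmetric about $L/2$, by \eqref{EqOmega} and the definition of $L$. Let $s_0=\phi_\omega/\omega<L/2$. For $s\in[0,s_0]$ we have $\alpha s\le\omega s<\pi/2$, and the second formula for $y_\omega$ gives $0\le y_\omega(s)\le y_\alpha(s)$. The function $|y_\omega|$ attains its global maximum at $s_0$, while $y_\alpha$ increases on $[0,L/2]$. This proves the claim on $[s_0,L/2]$ as well.

By the claim, \eqref{EqClock} and \eqref{EqFirst}, almost everywhere
\[
(\tau_\alpha-\tau_\omega)'\le(1-q)\big(y_\omega(\tau_\omega)^2-y_\omega(\tau_\alpha)^2\big)\le\mathrm{Lip}(y_\omega^2)\,|\tau_\alpha-\tau_\omega| .
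\]
Gr\"onwall's inequality gives $\tau_\omega(x_+)\ge L$. So the angle for $\nu=H^2b/4$ satisfies $\varphi(x_+)\ge n\pi+\phi_\omega$.

The corresponding solution $F$ has at least $n+1=k$ zeros in $(0,1]$. This is immediate if $\varphi(x_+)\ge n\pi+\pi/2$. Otherwise $\psi$ has at least $n$ zeros before $x_+$, and $\psi'/\psi\le-1$ at $x_+$. Then $F(1)/\psi(x_+)\le0$ by \eqref{EqEnd}, which gives one more zero. Cutting $F$ at these zeros produces $k$ disjointly supported functions with Rayleigh quotient $\nu$. Hence
\begin{equation}\label{EqNuk}
\nu_k\le H^2b/4 .
\end{equation}

\textbf{Part 4: Comparing $a$ and $b$.} With $N=n\pi/2$, Equation \eqref{EqOmega} reads
\[
\phi_\alpha\tan\phi_\alpha=(N+\phi_\omega)\tan\phi_\omega ,
\]
where $\sin^2\phi_\alpha=1/a$ and $\sin^2\phi_\omega=1/b$. For $s\ge0$ we have the Cusa--Huygens inequality $s\ge3\sin s/(2+\cos s)$; the difference of the two sides has derivative $(1-\cos s)^2/(2+\cos s)^2$. Taking $s=2\phi_\alpha$ gives
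\[
\phi_\alpha\tan\phi_\alpha\ge\frac1{a-2/3}.
\]
On the other side, with $y=b^{-1/2}$,
\[
(N+\phi_\omega)\tan\phi_\omega\le N(\tan\phi_\omega+\tan^2\phi_\omega)\le N\,\frac{y+y^2}{1-y^2}=\frac{N}{\sqrt b-1}.
\]
Therefore $\sqrt b\le Na+1-2N/3\le Na$, because $N\ge\pi/2>3/2$. By \eqref{EqNuk},
\[
H\sqrt{\nu_k}\le\tfrac12H^2Na=\pi(k-1)\nu_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCore}]
Write $\mu_i=\mu(S_i)$. By \eqref{EqStep}, $\lambda_{k-1}\le2\Phi_{\max}<\gamma$. So the spectrum of $I-Q$ below $\gamma$ consists of $k$ eigenvalues, and $\lambda_1>0$ by ergodicity. Fix orthonormal eigenfunctions $f_0=1,f_1,\dots,f_{k-1}$. Call a function \emph{slow} if it lies in their span, and let $P$ be the projection onto that span.

\textbf{Part 1: Slow functions and step functions.} This comparison is standard; see \cite{PSZ}. As $P$ and $\Pi$ both have rank $k$,
\begin{equation}\label{EqHS}
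\|(I-\Pi)P\|_{\mathrm{HS}}^2=k-\tr(P\Pi)=\|(I-P)\Pi\|_{\mathrm{HS}}^2\le\sum_i\frac{\En(\one_{S_i})}{\gamma\mu_i}\le\epsilon .
\end{equation}
Hence $\|Pg\|\le\|\Pi g\|+\sqrt\epsilon\,\|g\|$ for every $g$. Since $\En(g)\ge\gamma(\|g\|^2-\|Pg\|^2)$,
\begin{equation}\label{EqCoerce}
\|\Pi g\|\le\tfrac12\|g\|\quad\text{implies}\quad\|g\|^2\le2\En(g)/\gamma .
\end{equation}

\textbf{Part 2: Choosing the cores.} Let $\bF=(f_j/\sqrt{\lambda_j})_{j=1}^{k-1}$, so that $\En(v\cdot\bF)=|v|^2$ and $\En(\bF)=k-1$. Put $r_i=(64\Phi_{\max}\mu_i)^{-1/2}$. For a standard Gaussian vector $\zeta\in\R^{k-1}$, let $u=\exp(\sqrt{-1}\,\zeta\cdot\bF/r_i)$, and let $\bar u$ be its mean on $S_i$. The function $g=(u-\bar u)\one_{S_i}$ satisfies $\Pi g=0$ and $\En(g)\le\En(u)+4J(S_i)$. Also
\[
\E_\zeta|u(x)-u(y)|^2=2\big(1-e^{-|\bF(x)-\bF(y)|^2/(2r_i^2)}\big)\le|\bF(x)-\bF(y)|^2/r_i^2 .
\]
Apply \eqref{EqCoerce} to the real and imaginary parts of $g$, and average over $\zeta$. For independent $x,y\sim\mu|_{S_i}$, we get
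\[
\E\big[1-e^{-|\bF(x)-\bF(y)|^2/(2r_i^2)}\big]\le\frac2\gamma\big(64(k-1)+4\big)\Phi_{\max}\le128\epsilon .
\]
So $\P[|\bF(x)-\bF(y)|>r_i]\le326\epsilon$.

By Markov's inequality, each of the next two conditions fails on at most a third of $S_i$. We may therefore choose $x_i\in S_i$ that satisfies both:
\[
\mu|_{S_i}\big(|\bF-\bF(x_i)|>r_i\big)\le1000\epsilon,\qquad
\sum_j(f_j-\Pi f_j)(x_i)^2\le\frac3{\mu_i}\int_{S_i}\sum_j(f_j-\Pi f_j)^2\,d\mu .
\]
Set $a_i=\bF(x_i)$ and $\cC_i=\{x\in S_i:|\bF(x)-a_i|\le r_i\}$. Then $\mu(\cC_i)\ge(1-1000\epsilon)\mu_i\ge\frac34\mu_i$. If $g$ vanishes on the cores, Cauchy--Schwarz gives $\|\Pi g\|\le\frac12\|g\|$. So Property (1) follows from \eqref{EqCoerce}.

\textbf{Part 3: Flattening the map on the cores.} For slow $f$, let $\tilde f=\sum_if(x_i)\one_{S_i}$. By \eqref{EqHS}, the choice of the $x_i$ and Cauchy--Schwarz,
\[
\|\tilde f-f\|^2=\|\tilde f-\Pi f\|^2+\|\Pi f-f\|^2\le4\epsilon\|f\|^2 ,
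\]
and so
\begin{equation}\label{EqTilde}
\|\tilde f\|^2\ge\tfrac12\|f\|^2 .
\end{equation}
Thus $f\mapsto\tilde f$ is a bijection onto the span of the $\one_{S_i}$, which means that the $a_i$ are affinely independent.

Choose $f=c+v\cdot\bF$ with $\tilde f=\one_{S_i}$. Then $|v|^2=\En(f)\le\lambda_{k-1}\|f\|^2\le4\Phi_{\max}\mu_i$, while $v\cdot(a_i-a_j)=1$ for $j\ne i$. Hence $|a_i-a_j|\ge4r_i$, and the open balls $B(a_i,2r_i)$ are disjoint. Define $\Psi$ to be the identity outside these balls, and on the $i$th ball set
\[
\Psi(z)=a_i+2\big(|z-a_i|-r_i\big)_+\frac{z-a_i}{|z-a_i|},\qquad\Psi(a_i)=a_i .
\]
This map is continuous and $2$-Lipschitz on each ball, so it is $2$-Lipschitz everywhere. The map $\bG=\Psi\circ\bF$ has Property (2).

\textbf{Part 4: Eigenvalues of a mode chain.} Suppose $T_i\supset\cC_i$ for all $i$, and let $s_v=\sum_i(v\cdot a_i)\one_{T_i}$. Apply \eqref{EqTilde} to $v\cdot\bF-c$ for each constant $c$, and use $\mu(\cC_i)\ge\frac34\mu_i$. This gives
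\[
\Var s_v\ge\frac38\sum_j\frac{v_j^2}{\lambda_j}.
\]
Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{k-1})$, and let $\eta_1\le\dots\le\eta_{k-1}$ be the eigenvalues of $B=\Lambda^{1/2}M_{\cT}\Lambda^{1/2}$. The min-max principle gives $\lambda_j(\cT)\le\frac83\eta_j$. The product bound in Property (3) follows from $\prod_j\eta_j=\det M_{\cT}\prod_j\lambda_j$.

For the sum, Ky Fan's inequality gives $\sum_{j\le m}\eta_j\le\sum_{j\le m}B_{jj}$ for every $m$. Since $1/\lambda_j$ is nonincreasing, summation by parts yields
\[
\sum_j\frac{\eta_j}{\lambda_j}\le\sum_j\frac{B_{jj}}{\lambda_j}=\tr M_{\cT}.\qedhere
\]
\end{proof}

\end{document}
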